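# How Large Can the Pareto Set Be in the Mating Design Problem? Worst-Case Bounds for Selfed F₂ Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A breeder who seeks the best progeny under normal trait distributions can discard every parent pair that is dominated in progeny mean and variance. Hunter and McClosky (2016) introduced this reduction and observed in simulations that the number of survivors seems to grow logarithmically in the number $r$ of candidates. We ask what can be guaranteed for $r$ independent F₂ plants, each to be selfed, and a trait with bounded dominance ratios and no epistasis. For unlinked loci, the largest possible expected size of the Pareto set has order exactly $r^{\log_2\varphi}=r^{0.694\ldots}$, where $\varphi$ is the golden ratio. Again for unlinked loci, the worst case drops from a power of $r$ to order $\log r$ at a sharp threshold, when the effective number of loci passes $\log_{4/3}r$. For unlinked additive effects in geometric series with ratio in $[1/2,1)$ and at least $\log_2r$ loci, we find the exact exponent, which is always positive. If meiosis has no interference and recombination fractions are at least $c$, the worst-case exponent is $1-\Theta(1/\log(1/c))$ as $c\to0$.

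**Key words:** mating design, Pareto set, maxima of random vectors, quantitative trait loci, β-expansions

## 1. Introduction

Plant breeders can evaluate far more matings on a computer than they can grow in a field. In the mating design problem of Hunter and McClosky (2016), a fixed number of progeny is divided among $r$ candidate parent pairs so that the best progeny has the largest possible expected trait value. They prove that, for normal trait distributions, an optimal design uses only pairs that are nondominated in progeny mean and variance. Their procedure estimates this Pareto set by simulation, shows it to the breeder, and solves an integer program over it.

The procedure is useful when the Pareto set is small, and the evidence that it is small is experimental. Their Figure 1 uses simulated maize F₂ populations with 5 to 100 trait loci. There the estimated set grows roughly like $\log r$ and seldom has more than 25 members at $r=20{,}000$.

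Independent coordinates would produce such growth, but progeny mean and variance are dependent. A locus fixed for the favorable allele gives the best mean and no variance, while a heterozygous locus gives up mean in exchange for variance. We determine how large this conflict can make the Pareto set, and so how much the reduction can be guaranteed to achieve.

### 1.1 Problem Statement and Overview of Results

As in the experiments of Hunter and McClosky (2016), each candidate pair is an F₂ plant mated with itself.

**Pareto size problem:** Draw $r$ independent F₂ plants, and let $N$ be the number of distinct nondominated points among their (progeny mean, progeny variance) pairs. How large can $\mathrm E[N]$ be, over all numbers of loci and all locus effects?

#### 1.1.1 Bounds on the size of the Pareto set

Suppose that dominance ratios are bounded, there is no epistasis, and the loci are unlinked. Theorem 1 shows that the answer has order $r^\gamma$, where

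$$\gamma=\log_2\frac{1+\sqrt5}{2}=0.694\ldots\qquad\text{solves}\qquad 4^{-\gamma}+2^{-\gamma}=1 .$$

Large sets appear at practical sizes. With one locus on each of the ten maize chromosomes, and suitable effects within one percent of each other, $\mathrm E[N]>500$ at $r=20{,}000$.

Let $\nu$ be the sum of the squared additive effects divided by the largest squared effect. We call $\nu$ the *effective number of loci*. For unlinked loci, Theorem 2 gives the worst case under any lower bound on $\nu$, up to a constant factor and an additive term of order $\log^3r$. Logarithmic growth is guaranteed if $\nu\ge(1+\varepsilon)\log_{4/3}r$. Requiring only $(1-\varepsilon)\log_{4/3}r$ effective loci still permits a power of $r$.

In §3 we treat two standard models of unlinked additive effects, and in §4 we treat linkage. In §5 we show that, for bounded means and variances and a fixed number of normal children per plant, estimation noise alone keeps the *estimated* set logarithmic.

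#### 1.1.2 Relation to earlier work

For independent continuous coordinates, the expected number of nondominated points among $r$ is $1+\frac12+\dots+\frac1r$ (Barndorff-Nielsen and Sobel, 1966). Under dependence, every value in $[1,r]$ occurs (Fill and Sun, 2024). Growth rates are known for particular geometric families, such as perturbed uniform distributions on balls (Diaz and Golin, 2018). The threshold of Jacobovic and Zuk (2022) concerns a growing number of independent objectives, whereas we have two dependent ones.

Geometrically scaled coefficients are the classical way to build large Pareto sets (Hansen, 1980), and our examples use that device. Smoothed analysis gives polynomial bounds in the number of variables when one objective has random coefficients chosen independently of the other objective (Beier and Vöcking, 2004). Here both objectives come from the same effects, and the randomness lies in the genotypes.

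Later work on Pareto estimation develops simulation allocations for many systems (Feldman and Hunter, 2018; Applegate et al., 2020). We know of no earlier nontrivial bound on $\mathrm E[N]$ in the genetic model. The main difficulty is an upper bound that holds for all effects and all numbers of loci.

### 1.2 Notation and Assumptions

Number the loci $l=1,\dots,L$ in map order. A gamete is a Markov chain $U\in\{-1,1\}^L$ with $U_1$ uniform and $P\{U_{l+1}\ne U_l\mid U_l\}=c_l\le1/2$. This is meiosis without interference, with $c_l=1/2$ between chromosomes. The loci are *unlinked* if every $c_l=1/2$.

An F₂ plant is a pair $(U,U')$ of independent gametes. Put $x_l=(U_l+U_l')/2$ and $h_l=(U_l-U_l')/2$. Its trait value is $\sum_l(a_lx_l+d_lh_l^2)$ plus independent noise with mean zero and variance $\sigma_e^2$. The trait is *additive* if every $d_l=0$.

A selfed plant transmits the gametes $(x_l+h_lW_l)_l$ and $(x_l+h_lW_l')_l$, where $W,W'$ are independent copies of the chain. With $\rho_{lm}=\mathrm E[W_lW_m]$, its progeny have mean and variance

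$$\mu=\sum_l\Big(a_lx_l+\tfrac12d_lh_l^2\Big),\qquad \sigma^2=\sigma_e^2+\tfrac12\sum_{l,m}\rho_{lm}a_la_mh_lh_m+\tfrac14\sum_{l,m}\rho_{lm}^2d_ld_mh_l^2h_m^2. \tag{1}$$

One plant *weakly dominates* another if its $\mu$ and $\sigma^2$ are both at least as large. It *dominates* if, in addition, one inequality is strict.

**Assumption 1.** *(i) The $r\ge2$ plants are independent; (ii) $a_l\neq0$ and $|d_l|\le K|a_l|$ for all $l$; and (iii) $c_l\ge c>0$ for all $l$.*

We make Assumption 1 throughout, with $c=1/2$ for unlinked loci. The letter $C$ denotes positive constants that depend only on $K$, $c$, and any subscripts shown.

Rank the loci so that the values $|a_l|$ are $a_{(1)}\ge\dots\ge a_{(L)}$. An allele $U_l$ is *favorable* if $a_lU_l>0$. The $k$th *digit* $z_k\in\{0,1,2\}$ of a plant $z$ counts its unfavorable alleles at the locus of rank $k$. Define

$$s_k^2=\sum_{j>k}a_{(j)}^2,\qquad R_k=\sum_{j>k}a_{(j)}^2\,\mathbb I_{\{z_j=2\}},\qquad \nu=s_0^2/a_{(1)}^2 .$$

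For a word $w$ of length $|w|\le L$, *class* $w$ consists of the plants whose digits begin with $w$, and $\pi(w)$ is its probability. A word is *binary* if it contains no 2, and *heavy* if $r\pi(w)>1$. Write $\Lambda_w=\ln(er\pi(w))$.

For unlinked loci, the digits are independent and equal $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. If the trait is also additive, then $\mu=\sum_ka_{(k)}-D$ and $\sigma^2=\sigma_e^2+V/2$, where

$$D(z)=\sum_ka_{(k)}z_k,\qquad V(z)=\sum_ka_{(k)}^2\,\mathbb I_{\{z_k=1\}} .$$

## 2. The Pareto Set for Unlinked Loci

We begin with the idea behind the exponent, then give the extremal traits and the matching upper bounds.

At a single additive locus, digit 0 has the best mean, digit 1 has the best variance, and digit 2 is dominated. So a quarter of the population and a half of it remain in contention, and the last quarter is lost. If this split repeats at each locus, the count $p(r)$ should satisfy $p(r)\approx p(r/4)+p(r/2)$, which is solved by $r^\gamma$.

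To make this rigorous, say that a plant $z$ *certifies* a word $w$ if every possible plant that weakly dominates $z$ belongs to class $w$.

**Lemma 1.** *If no word of a family $\mathcal W$ is a prefix of another, then $N$ is at least the number of words of $\mathcal W$ certified by members of the population.*

*Proof.* Each certifying plant is weakly dominated by a nondominated member of the population. Every plant at that nondominated point lies in the certified class, and the classes are disjoint. ∎

Let $\psi(m)=\min(m,m^\gamma)$, and define

$$F(r,k)=\sum_{w\in\{0,1\}^k}\psi(r\pi(w))=\sum_{j=0}^k\binom kj\,\psi\big(r2^{-k-j}\big).$$

In particular, $F(r,0)=r^\gamma$.

**Proposition 1.** *Let $0\le k\le L$ and $0<\zeta\le1/2$. Consider the unlinked additive trait with $a_l=\mathbb I_{\{l\le k\}}+\zeta3^{-l}$. Every plant in a binary class $w$ with $|w|\ge k$ certifies $w$. If $L\ge\log_2r$, then $\mathrm E[N]\ge0.4\,F(r,k)$.*

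*Proof.* Put $v_l=a_l^2-\mathbb I_{\{l\le k\}}$. Then $v_{l+1}\le v_l/3$ and $\sum_lv_l<1$. For any plant $y$,

$$D(y)=\sum_{l\le k}y_l+\zeta\sum_ly_l3^{-l},\qquad V(y)=\sum_{l\le k}\mathbb I_{\{y_l=1\}}+\sum_lv_l\,\mathbb I_{\{y_l=1\}} .$$

In both expressions, the first term is the integer part.

Let $z$ be in class $w$, and let $y$ weakly dominate $z$. Then

$$\lfloor D(y)\rfloor\le\lfloor D(z)\rfloor=\lfloor V(z)\rfloor\le\lfloor V(y)\rfloor\le\lfloor D(y)\rfloor,$$

so the four integer parts agree. Suppose the digits first differ at $j\le|w|$. If $y_j>z_j$, then $D(y)>D(z)$, because $3^{-j}>2\sum_{j<l\le L}3^{-l}$. Otherwise $y_j=0$ and $z_j=1$, and $V(y)<V(z)$, because $v_j>\sum_{l>j}v_l$. Both cases contradict weak domination, so $z$ certifies $w$.

A class with $u=r\pi(w)\le1$ is occupied with probability at least $1-e^{-u}\ge(1-e^{-1})u$. Start from the binary words of length $k$, and repeatedly replace each heavy word $w$ by $w0$ and $w1$. The process stops by length $L$, since $r2^{-L}\le1$.

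An initial word that is not heavy contributes at least $0.4\,\psi(r\pi(w))$ to the expected number of occupied classes. Each replacement preserves the sum of the values $u^\gamma$. Every final word descended from a heavy word has $u>1/4$, so it is occupied with probability at least $(1-e^{-1})4^{\gamma-1}u^\gamma\ge0.4\,u^\gamma$. Lemma 1 completes the proof. ∎

**Example 1.** Place one locus on each of the ten maize chromosomes, with $k=L=10$ and $\zeta=0.03$. All effects lie in $[1,1.01]$. For $r=20{,}000$, Lemma 1 and Proposition 1 give

$$\mathrm E[N]\ \ge\ \sum_{j=0}^{10}\binom{10}{j}\Big(1-\exp\big(-20{,}000\cdot2^{-10-j}\big)\Big)\ >\ 500 .$$

The lower bound in Proposition 1 does not depend on ties, which Hunter and McClosky (2016) exclude by assumption. It holds for all large $L$, and the probability that two plants tie in either coordinate is at most $\binom r22^{-L}$.

For an upper bound, we must show that no choice of effects puts many plants with the digit 2 on the frontier. Changing a 2 into a 0 raises the mean and preserves the variance. The improved plant need not be in the population, but a random change of this kind barely alters the distribution of plants. This leads to our main estimate, which also holds under linkage.

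**Proposition 2.** *Let $w$ be a heavy word of length $k<L$, and let $0<\lambda\le1$. The expected number of nondominated plants in class $w$ with $R_k\ge\lambda s_k^2$ is at most $C\Lambda_w/\lambda$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For unlinked loci, every trait satisfying Assumption 1 has $\mathrm E[N]\le Cr^\gamma$. The unlinked additive trait with $a_l=3^{-l}/2$ and $L\ge\log_2r$ has $\mathrm E[N]\ge0.4\,r^\gamma$.*

*Proof.* See Appendix B. ∎

The allocation program of Hunter and McClosky (2016), their Problem $Q$, has $(r-2)N+r$ rate constraints when there are no ties. Its worst-case expected size for unlinked loci therefore has order $r^{1+\gamma}$.

Next we ask how many loci restore logarithmic growth. For an integer $k\ge1$, let $N^*(r,k)$ be the supremum of $\mathrm E[N]$ over unlinked traits that satisfy Assumption 1 and have $\nu\ge k$.

**Theorem 2.** *For all $r\ge2$ and $k\ge1$,*

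$$\max\{0.3\,F(r,k),\ \ln r\}\ \le\ N^*(r,k)\ \le\ C\big(F(r,k)+\ln^3r\big).$$

*Moreover, for each $\varepsilon\in(0,1)$:*

*(i) if $k\le(1-\varepsilon)\log_{4/3}r$, then $N^*(r,k)\ge0.3\,r^{\varepsilon\gamma}$;*

*(ii) if $k\ge(1+\varepsilon)\log_{4/3}r$, then $N^*(r,k)\le C_\varepsilon\ln r$.*

*Proof.* See Appendix B. ∎

At the threshold, $r(3/4)^k=1$. The left side is the expected number of plants that still carry a favorable allele at each of $k$ loci. For $r=20{,}000$, this happens at $k\approx34$.

## 3. Standard Models of Locus Effects

The effects in §2 were chosen to make the Pareto set large. We now turn to two familiar models, with unlinked loci and additive traits.

Lande and Thompson (1990) model locus contributions by a geometric series. Accordingly, let $a_l=\theta^l$ with $\theta\in[1/2,1)$. The exponent depends on the greedy expansion $g_1g_2\ldots$ of the number 1 in base $1/\theta$ (Parry, 1960). Here $g_n=1$ if $\sum_{l<n}g_l\theta^l+\theta^n\le1$, and $g_n=0$ otherwise. Since $\theta\ge1/2$, induction shows that the remainder after $n$ steps lies in $[0,\theta^n]$. Hence

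$$\sum_{l\ge1}g_l\theta^l=1,\qquad \sum_{l>n}g_l\theta^l\le\theta^n\quad(n\ge0). \tag{2}$$

A *block* is a word $g_1\ldots g_{n-1}0$ for which $g_n=1$. Extend $\pi$ to binary words of any length by multiplying a factor $1/4$ for each 0 and $1/2$ for each 1. Define $\gamma_\theta$ by

$$\sum_{\text{blocks }b}\pi(b)^{\gamma_\theta}=1 .$$

A block of length $n$ has $4^{-n}\le\pi(b)\le2^{-n}$. By (2), the root exists, is unique, and satisfies $\log_4(1/\theta)\le\gamma_\theta\le\log_2(1/\theta)$.

**Theorem 3.** *Consider the unlinked additive trait with $a_l=\theta^l$, $\theta\in[1/2,1)$, and $L\ge\log_2r$. For every $\beta>\gamma_\theta$,*

$$C_\theta^{-1}\,r^{\gamma_\theta}\le\mathrm E[N]\le C_{\theta,\beta}\,r^\beta .$$

*Proof.* See Appendix C. ∎

**Example 2.** For $\theta=1/2$, the blocks are $0,10,110,\ldots$, and $\gamma_\theta=\gamma$. For $\theta=(\sqrt5-1)/2$, the blocks are $0$ and $10$. Then $4^{-\gamma_\theta}+8^{-\gamma_\theta}=1$, so $\gamma_\theta\approx0.406$.

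Hunter and McClosky (2016) instead draw effect sizes from a gamma distribution, so that they are almost surely distinct. For unlinked additive traits, distinctness alone rules out a logarithmic bound that is uniform in $L$, as we see by taking $L=\lfloor\log_4r\rfloor$ below.

**Proposition 3.** *For an unlinked additive trait with distinct values $|a_l|$ and $r\ge4^L$, we have $\mathrm E[N]\ge0.3\,L^2$.*

*Proof.* For $0\le k<j\le L$, let $z$ have digit 1 in positions $1,\dots,k$ and $j$, and digit 0 elsewhere. Let $y$ weakly dominate $z$. List the absolute effects at the heterozygous loci of $z$ and $y$ in decreasing order as $(u_i)$ and $(v_i)$, padded with zeros.

Each partial sum of $v$ is at most the corresponding partial sum of $u$. For up to $k$ terms, this holds because $u$ begins with the $k$ largest effects. For more terms, it follows from $\sum_iv_i\le D(y)\le D(z)=\sum_iu_i$. Summation by parts gives $\sum_iv_i(u_i-v_i)\ge0$. Therefore

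$$0\ge V(z)-V(y)=\sum_i(u_i-v_i)^2+2\sum_iv_i(u_i-v_i)$$

forces $u=v$. The two plants have the same heterozygous loci, and $D(y)\le D(z)$ then forces equal digits.

So $z$ certifies its own word. There are $L(L+1)/2$ such words, and each class is occupied with probability at least $1-e^{-1}$. Apply Lemma 1. ∎

## 4. The Pareto Set for Linked Loci

Linkage lets a plant avoid the digit 2 along long stretches of a chromosome, which can raise the exponent. With $u=c(1-c)$, define

$$f_1(c,\beta)=\frac{1-(1-c)^{2\beta}}{u^\beta},\qquad f_2(c,\beta)=\frac{1-(1-2u)^\beta}{(2u)^\beta}.$$

Both functions vanish at $\beta=0$ and increase strictly in $\beta$. Also $f_1(c,1)>1=f_2(c,1)$. So the equations $f_1=1$ and $f_1f_2=1$ have unique roots in $(0,1)$, which we call $\gamma^-(c)$ and $\gamma^+(c)$, respectively.

**Theorem 4.** *Under Assumption 1:*

*(i) Every trait has $\mathrm E[N]\le Cr^{\gamma^+(c)}\ln r$. If $\nu\ge16c^{-4}\ln(er)$, then $\mathrm E[N]\le C\ln r$.*

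*(ii) For each $c<1/2$ and $r\ge2$, some additive trait with all $c_l=c$ has $\mathrm E[N]\ge C^{-1}r^{\gamma^-(c)}$.*

*(iii) As $c\to0$, $\ 1-\gamma^-(c)\sim\dfrac{\ln2}{\ln(1/c)}$ and $1-\gamma^+(c)\sim\dfrac{\ln2}{2\ln(1/c)}$.*

*Proof.* See Appendix D. ∎

For example, at $c=0.1$ the two exponents are about $0.78$ and $0.88$. No exponent below one is valid for all genetic maps.

## 5. The Estimated Pareto Set

Figure 1 of Hunter and McClosky (2016) reports the set $\hat{\mathcal P}$ of pairs that are nondominated in sample mean and sample variance, with 500 children per pair. Under their normal sampling model, an experiment with a fixed number of children cannot reveal a power law as $r\to\infty$. The following bound adapts the Gaussian bound of Damerow et al. (2012) for left-to-right maxima to our setting of unequal variances.

**Proposition 4.** *Let the $r$ points $(\mu,\sigma)$ be independent and identically distributed, with $\mu$ in an interval of length $\Delta$ and $0<\sigma_-\le\sigma\le\sigma_+$. Let each pair produce $n\ge2$ independent normal children with its mean and variance, independently across pairs. With $\Lambda=\ln(er)$,*

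$$\mathrm E|\hat{\mathcal P}|\le1+30\,\frac{\Delta}{\sigma_-}\sqrt{n\Lambda}+84\,\frac{\sigma_+}{\sigma_-}\,\Lambda .$$

*Proof.* See Appendix E. ∎

For the trait in Theorem 1 with fixed $\sigma_e>0$, we can choose $\Delta$, $\sigma_-$, and $\sigma_+$ independently of $L$. With $n$ fixed, the estimated set has expected size $O(\log r)$, while the true set has expected size of order $r^\gamma$. Equal allocation needs $n=\Omega(r^{2\gamma}/\log r)$ children per plant before $\mathrm E|\hat{\mathcal P}|$ can reach half of $\mathrm E[N]$.

## 6. Concluding Remarks

For selfed F₂ plants with bounded dominance ratios, we have shown the following. (i) With unlinked loci, the best general guarantee for the mean–variance reduction is a decrease from $r$ candidates to order $r^{0.694\ldots}$ in expectation. (ii) With unlinked loci, a logarithmic guarantee begins at about $\log_{4/3}r$ effective loci. (iii) Power laws occur for the geometric series of Theorem 3, and tight linkage can push the exponent toward one.

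These results do not contradict the experiments of Hunter and McClosky (2016), which concern random effects and estimated sets. Many Pareto points in our examples lie close together, so a breeder who accepts an approximation may need far fewer of them. The constants in our upper bounds on $\mathrm E[N]$ are also too large for numerical use.

We have not determined the exact exponent under linkage. Nor have we determined the order of $\mathrm E[N]$ for gamma-distributed effects below the threshold.

## References

Applegate, E. A., G. Feldman, S. R. Hunter, R. Pasupathy. 2020. Multi-objective ranking and selection: Optimal sampling laws and tractable approximations via SCORE. *Journal of Simulation* **14** 21–40.

Barndorff-Nielsen, O., M. Sobel. 1966. On the distribution of the number of admissible points in a vector random sample. *Theory of Probability and Its Applications* **11** 249–269.

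Beier, R., B. Vöcking. 2004. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences* **69** 306–329.

Damerow, V., B. Manthey, F. Meyer auf der Heide, H. Räcke, C. Scheideler, C. Sohler, T. Tantau. 2012. Smoothed analysis of left-to-right maxima with applications. *ACM Transactions on Algorithms* **8**(3).

Diaz, J., M. Golin. 2018. Smoothed analysis of the expected number of maximal points in two dimensions. arXiv:1807.06845.

Feldman, G., S. R. Hunter. 2018. SCORE allocations for bi-objective ranking and selection. *ACM Transactions on Modeling and Computer Simulation* **28**(1).

Feller, W. 1968. *An Introduction to Probability Theory and Its Applications*, vol. 1. 3rd ed. Wiley.

Fill, J. A., A. Sun. 2024. On the probability of a Pareto record. arXiv:2402.17220.

Hansen, P. 1980. Bicriterion path problems. *Multiple Criteria Decision Making Theory and Application*. Springer, 109–127.

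Hunter, S. R., B. McClosky. 2016. Maximizing quantitative traits in the mating design problem via simulation-based Pareto estimation. *IIE Transactions* **48** 565–578.

Jacobovic, R., O. Zuk. 2022. A phase transition for the probability of being a maximum among random vectors with general iid coordinates. arXiv:2112.15534.

Lande, R., R. Thompson. 1990. Efficiency of marker-assisted selection in the improvement of quantitative traits. *Genetics* **124** 743–756.

McDiarmid, C. 1998. Concentration. *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer, 195–248.

Parry, W. 1960. On the β-expansions of real numbers. *Acta Mathematica Academiae Scientiarum Hungaricae* **11** 401–416.

Servedio, R. A. 2007. Every linear threshold function has a low-weight approximator. *Computational Complexity* **16** 180–209.

## A. Counting Nondominated Plants

We use three standard inequalities (McDiarmid, 1998).

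- *Hoeffding's lemma.* If $X$ has mean zero and lies in an interval of length $b$, then $\mathrm E[e^X]\le e^{b^2/8}$.
- *Azuma–Hoeffding.* Suppose the increments of a martingale lie, given the past, in intervals of lengths $b_l$. Its total change exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/\sum_lb_l^2)$.
- *Chernoff.* If $X$ is a sum of independent variables in $[0,b]$, then $P\{X\le\mathrm E[X]/2\}\le\exp(-\mathrm E[X]/(8b))$.

### A.1 A general counting lemma

If points can be pushed to the right without much increasing the probability of any quadrant, then few of them are nondominated. The argument is in the spirit of the interval counting of Beier and Vöcking (2004) and the sweep lemma of Diaz and Golin (2018).

**Lemma A.1.** *Let $(M,S)$ be a random point and $G\ge0$ a random variable. Let $A$ be an event on which $M$ lies in a fixed interval of length $\ell>0$. Suppose that*

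*(a) $\mathrm E[\min(G,\ell)\mid M,S,\mathbb I_A]\ge\delta>0$ on $A$, and*

*(b) $P\{A,\ M+G>t,\ S\ge s\}\le\kappa\max\big(P\{M>t,\ S\ge s\},\,1/r\big)$ for all $t,s$.*

*Among $r\ge2$ independent copies, the expected number that are nondominated and satisfy $A$ is at most $4\kappa\ell/\delta$.*

*Proof.* Let $q(t,s)=P\{M>t,S\ge s\}$, $Q=q(M,S)$, and $A_u=A\cap\{Q\le u\}$ for $u\ge0$. Fix $t$. On $A_u\cap\{M\le t\}$ we have $q(t,S)\le u$, so $S$ belongs to the upper half-line $\{s:q(t,s)\le u\}$. Taking the supremum of (b) over this half-line gives

$$P\{A_u,\ M\le t<M+G\}\le\kappa(u+1/r).$$

Integrate over the interval of length $2\ell$ that has the same left endpoint as the given interval. By (a), the left side integrates to at least $\delta P\{A_u\}$. Hence $P\{A_u\}\le2\kappa\ell(u+1/r)/\delta$.

Given its own value, a copy is nondominated with probability at most $(1-Q)^{r-1}=P\{T\ge Q\mid Q\}$, where $T$ is an independent minimum of $r-1$ uniform variables on $[0,1]$. Since $\mathrm E[T]=1/r$, the expected count is at most $rP\{A,\ Q\le T\}\le4\kappa\ell/\delta$. ∎

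### A.2 Tail bounds within a class

Let $\eta=c^4$, and let $P_w$ and $\mathrm E_w$ denote conditioning on class $w$. The states $(U_l,U_l')$ form a Markov chain on four values, with all transition probabilities at least $c^2$.

Fix $k$. By a *parity set* we mean either the odd-numbered or the even-numbered loci of rank greater than $k$. Given all states outside a parity set $J$, the states in $J$ are independent, and each takes each of its four values with probability at least $\eta$. The states outside $J$ determine the first $k$ digits, so this remains true under $P_w$ when $|w|=k$.

**Lemma A.2.** *For every word $w$ of length $k<L$ and every $t>0$,*

$$P_w\{|\mu-\mathrm E_w\mu|>t\}\le2\exp\Big(-\frac{2\eta t^2}{(2+K)^2s_k^2}\Big), \tag{A.1}$$

$$P_w\{R_k<\eta s_k^2/4\}\le\exp\Big(-\frac{\eta s_k^2}{16a_{(k+1)}^2}\Big). \tag{A.2}$$

*Proof.* Membership in class $w$ restricts each state separately. So under $P_w$ the states still form a Markov chain. If $p_l$ is the original transition kernel, the new one has the form

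$$\frac{p_l(y,y')H_l(y')}{\sum_{y''}p_l(y,y'')H_l(y'')}\ \ge\ c^2\,\frac{H_l(y')}{\sum_{y''}H_l(y'')}$$

for some function $H_l\ge0$. Two copies started from different states at locus $l$ can therefore be coupled so that they differ at $m\ge l$ with probability at most $(1-c^2)^{m-l}$.

By (1), $\mu$ is a sum of functions of single states. The $m$th function has range of length $o_m\le(2+K)|a_m|$, and we may take $o_m=0$ for loci of rank at most $k$. Reveal the states in map order. The $l$th increment of the Doob martingale of $\mu$ lies in an interval of length $b_l=\sum_{m\ge l}(1-c^2)^{m-l}o_m$. Young's convolution inequality gives $\sum_lb_l^2\le c^{-4}(2+K)^2s_k^2$, and (A.1) follows from Azuma–Hoeffding.

For (A.2), choose a parity set $J$ with $\sum_{l\in J}a_l^2\ge s_k^2/2$. Given the other states, its contribution to $R_k$ is a sum of independent variables in $[0,a_{(k+1)}^2]$, with mean at least $\eta s_k^2/2$. Apply Chernoff's bound. ∎

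### A.3 Proof of Proposition 2

Write $m=r\pi(w)>1$, $\Lambda=\Lambda_w$, and $s=s_k$. Let $I$ be the closed interval with center $\mathrm E_w\mu$ and length $\ell=(2+K)s\sqrt{2\Lambda/\eta}\ge2s$. By (A.1), the expected number of plants in class $w$ with $\mu\notin I$ is at most $2me^{-\Lambda}<1$.

If $R_k\ge\lambda s^2$, then one of the two parity sets $J$ contributes $R_J\ge\lambda s^2/2$ to $R_k$. It suffices to fix $J$ and count the nondominated plants in

$$A=\{\text{class }w,\ \mu\in I,\ R_J\ge\lambda s^2/2\}.$$

We use sprinkling, a device from percolation theory. Independently at each $l\in J$ that carries two unfavorable alleles, replace both by favorable alleles with probability $\epsilon_l=|a_l|/(s\sqrt\Lambda)\le1$. This leaves $h$ unchanged, so by (1) it leaves $\sigma^2$ unchanged. Each replacement adds $2|a_l|$ to $\mu$. Let $G$ be the total gain. We check Lemma A.1 with $(M,S)=(\mu,\sigma^2)$.

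*Condition (a).* Given the plant, $G$ has mean $\bar G=2R_J/(s\sqrt\Lambda)\le2s$ and variance at most $2s\bar G$. Its second moment is thus at most $4s\bar G$. Since $\min(G,\ell)\ge G-G^2/(4\ell)$ and $\ell\ge2s$, the conditional mean of $\min(G,\ell)$ is at least $\bar G/2$. So (a) holds with $\delta=\lambda s/(2\sqrt\Lambda)$.

*Condition (b).* Given the states outside $J$, let $p_l^0$ and $p_l^2$ be the probabilities of zero and two unfavorable alleles at $l\in J$. Let $Y_l$ equal $p_l^2/p_l^0$, $0$, or $-1$ when that number is $0$, $1$, or $2$, respectively. The law of the modified plant has density

$$\Gamma=\prod_{l\in J}(1+\epsilon_lY_l)\le\exp\Big(\sum_{l\in J}\epsilon_lY_l\Big)$$

with respect to $P_w$. The $Y_l$ are conditionally independent, have mean zero, and lie in intervals of length at most $1/\eta$. Also $\sum_l\epsilon_l^2\le1/\Lambda$. With $p=1+\Lambda\le2\Lambda$, Hoeffding's lemma gives

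$$\big(\mathrm E_w[\Gamma^p]\big)^{1/p}\le\exp\Big(\frac{p}{8\eta^2\Lambda}\Big)\le\exp\Big(\frac1{4\eta^2}\Big)=:\kappa_0 .$$

For a set $\mathcal E$ of plants, put $x=\max(P_w\{\mathcal E\},1/m)$. By Hölder's inequality, a modified plant from class $w$ lies in $\mathcal E$ with probability at most

$$\kappa_0x^{1-1/p}\le\kappa_0m^{1/p}x\le e\kappa_0x .$$

Take $\mathcal E$ to be a quadrant and multiply by $\pi(w)$. This gives (b) with $\kappa=e\kappa_0$.

Lemma A.1 now bounds the count by $4\kappa\ell/\delta\le C\Lambda/\lambda$. ∎

### A.4 Reduction to binary words

Let $N_w$ be the number of distinct nondominated points attained by plants of class $w$. The case distinction below follows the critical-index method of Servedio (2007).

**Lemma A.3.** *For a heavy binary word $w$, we have $\mathrm E[N_w]\le C\sum_v\Lambda_v^2$. The sum is over the heavy binary words $v$ that begin with $w$, including $w$ itself.*

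*Proof.* Let $B=16/\eta$. Call a heavy binary word $v$ of length $k<L$ *diffuse* if $s_k^2\ge B\Lambda_va_{(k+1)}^2$.

If $v$ is diffuse, (A.2) shows that class $v$ contains in expectation at most one plant with $R_k<\eta s_k^2/4$. Proposition 2 handles the other plants, so

$$\mathrm E[N_v]\le C\Lambda_v\qquad\text{for diffuse }v. \tag{A.3}$$

If $v$ is not diffuse, every plant in class $v2$ has $R_k\ge a_{(k+1)}^2>s_k^2/(B\Lambda_v)$. Proposition 2 then gives $\mathrm E[N_{v2}]\le C\Lambda_v^2$.

Finally, $\mathrm E[N_v]\le1$ for any word $v$ that is not heavy. Also $N_v\le1$ if $|v|=L$, because all plants in that class have the same mean.

Starting from $w$, read a plant's digits until the current word ends in 2, is not heavy, has length $L$, or is diffuse. The resulting classes partition class $w$. Each stopping word is a heavy binary word, or one of the three one-digit extensions of a heavy binary word that is not diffuse. Summing the bounds above proves the lemma. ∎

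## B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The lower bound is Proposition 1 with $k=0$ and $\zeta=1/2$.

For the upper bound, let $w$ be binary with $m=r\pi(w)>1$. For $1\le x<m$, the binary words $v$ that begin with $w$ and have $r\pi(v)>x$ form a finite subtree of the infinite binary tree. The words just outside this subtree outnumber the words in it. Each of them has $r\pi>x/4$, and their values $(r\pi)^\gamma$ sum to $m^\gamma$. So the subtree has at most $(4m/x)^\gamma$ words.

Group the heavy words according to $e^j<r\pi(v)\le e^{j+1}$. Lemma A.3 gives

$$\mathrm E[N_w]\le C\sum_{j\ge0}(j+2)^2(4me^{-j})^\gamma\le Cm^\gamma .$$

The bound $\mathrm E[N_w]\le r\pi(w)$ always holds, so

$$\mathrm E[N_w]\le C\,\psi(r\pi(w))\qquad\text{for every binary word }w. \tag{B.1}$$

Taking $w$ to be the empty word proves the theorem. ∎

**Proof of Theorem 2.** *Lower bounds.* Apply Proposition 1 with $k+1$ in place of $k$. For small $\zeta$, we have $\nu\ge(k+1)/(1+\zeta/3)^2\ge k$. The function $\psi$ is concave with $\psi(0)=0$, so $\psi(m/2)+\psi(m/4)\ge\frac34\psi(m)$. Hence

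$$N^*(r,k)\ge0.4\,F(r,k+1)\ge0.3\,F(r,k).$$

Subadditivity of $\psi$ gives $F(r,k)\ge\psi(r(3/4)^k)$, which proves (i).

Next take an additive trait with equal effects, and let $L\to\infty$ with $r$ fixed. The variables $x_l$ and $h_l^2$ are uncorrelated, so the standardized pair $(\mu,\sigma^2)$ converges in distribution to two independent normal variables. The count $N$ is bounded, unchanged by standardization, and locally constant at configurations without ties. Thus $\mathrm E[N]\to1+\frac12+\dots+\frac1r\ge\ln r$.

*General upper bound.* Let $\Lambda=\ln(er)$ and $k_0=\lceil\log_{4/3}r\rceil$. Since $N^*(r,k)$ is nonincreasing in $k$ and $F(r,k_0)\le r(3/4)^{k_0}\le1$, we may assume $k\le k_0\le C\Lambda$. The condition $\nu\ge k$ implies $L\ge k$ and

$$s_{k-1}^2\ge s_0^2-(k-1)a_{(1)}^2\ge s_0^2/k .$$

Suppose first that $s_{k-1}^2\ge B\Lambda a_{(k)}^2$. Average (A.2) over the words of length $k-1$. It shows that $R_0\ge\eta s_0^2/(4k)$ except with probability at most $e^{-\Lambda}$. Proposition 2 for the empty word gives $\mathrm E[N]\le Ck\Lambda$.

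Otherwise, every plant with a 2 among its first $k$ digits has $R_0\ge a_{(k)}^2>s_0^2/(Bk\Lambda)$. By Proposition 2, these plants contribute at most $Ck\Lambda^2$. By (B.1), the remaining plants contribute at most $CF(r,k)$.

*Part (ii).* Put $b_j=a_{(j)}^2/a_{(1)}^2\le1$ and $\xi_j=\mathbb I_{\{z_j=2\}}$, so that $\sum_jb_j=\nu$. For $0<\lambda<1$, the inequalities of Markov and Jensen give

$$P\{R_0<\lambda s_0^2\}\le\lambda^{-\lambda\nu}\prod_j\mathrm E\big[\lambda^{b_j\xi_j}\big]\le\Big(\lambda^{-\lambda}\,\frac{3+\lambda}4\Big)^{\nu}.$$

The base tends to $3/4$ as $\lambda\to0$. Choose $\lambda=\lambda(\varepsilon)$ so that it is at most $(3/4)^{1/(1+\varepsilon)}$. The probability is then at most $1/r$, and Proposition 2 gives $\mathrm E[N]\le1+C\Lambda/\lambda$. ∎

## C. Proof of Theorem 3

Write $D_{>j}$ and $V_{>j}$ for the contributions to $D$ and $V$ from positions after $j$.

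### C.1 The lower bound

Choose $M$ with $2\theta^{M+1}/(1-\theta)<1$. Let $w$ be a concatenation of blocks, of length $k\le L$. Let the digits of $z$ begin with $w$ and continue with $M$ zeros, or with zeros up to position $L$. Then $D_{>k}(z)<\theta^k$.

Suppose a block occupies positions $p+1,\dots,p+n$ and $D_{>p+n}(z)<\theta^{p+n}$. Since $g_n=1$, equation (2) gives, for $0\le i<n$,

$$D_{>p+i}(z)<\theta^p\sum_{l=i+1}^ng_l\theta^l\le\theta^{p+i}.$$

By backward induction over the blocks, $D_{>j}(z)<\theta^j$ for all $0\le j\le k$.

Let $y$ weakly dominate $z$, and suppose that their digits first differ at $j\le k$. If $y_j>z_j$, then $D(y)-D(z)\ge\theta^j-D_{>j}(z)>0$, a contradiction. Otherwise $y_j=0$ and $z_j=1$, and

$$V_{>j-1}(y)\le\theta^{j+1}D_{>j}(y)\le\theta^{j+1}D_{>j-1}(z)<\theta^{2j}\le V_{>j-1}(z),$$

again a contradiction. So $z$ certifies $w$.

Let $t=\lfloor\log_2r\rfloor$, and let $\mathcal W$ be the family of concatenations with $\pi(w)=2^{-t}$. Its words have length at most $L$, and none is a prefix of another. Each is certified with probability at least $1-\exp(-4^{-M})$.

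It remains to count $\mathcal W$. Draw blocks independently with probabilities $\pi(b)^{\gamma_\theta}$, and give block $b$ the integer step length $\log_2(1/\pi(b))$. No block is a prefix of another, so concatenations parse uniquely. Therefore $|\mathcal W|\,2^{-t\gamma_\theta}$ is the probability that some partial sum of the steps equals $t$.

By the renewal theorem (Feller, 1968, Chapter XIII), this probability tends to the reciprocal of the mean step, provided that the steps have greatest common divisor 1. They do, because the block $0$ has step 2 and the next block $10\ldots0$ has an odd step. The mean step is finite, because there is at most one block of each length. Hence $|\mathcal W|\ge C_\theta^{-1}r^{\gamma_\theta}$ for large $r$. Lemma 1 proves the bound for large $r$, and $N\ge1$ covers the remaining values. ∎

### C.2 The upper bound

Call a finite binary word *reducible* if it has a 0 at some position $i$ and ones on a set $S$ of later positions such that

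$$\theta^i<\sum_{l\in S}\theta^l\le\theta^{i-1}.$$

Changing that 0 to a 1 and the ones on $S$ to zeros strictly lowers $D$. It also strictly raises $V$, because $|S|\ge2$ and so $\sum_S\theta^{2l}<\theta^{i+1}\sum_S\theta^l\le\theta^{2i}$. We call this change an *exchange*.

**Lemma C.1.** *For $\beta>\gamma_\theta$, the sum of $\pi(v)^\beta$ over all irreducible binary words $v$ is finite.*

*Proof.* Let $v$ be irreducible, with its first 0 at position $i$. Let $j\ge i$ be the first index with $D_{>j}(v)\le\theta^j$. We first bound $j-i$, using Kakeya's classical argument for subsums of a series.

Suppose $j>i$. Start with the set $S$ of all positions after $i$ that carry a 1, and define the excess $X=\sum_S\theta^l-\theta^i$. Initially $0<X\le D_{>i}$. For $l=i+1,\dots,j-1$ in turn, delete $l$ from $S$ if it is present and its deletion leaves $X>0$.

After step $l$ we have $X\le D_{>l}$. Indeed, a zero changes neither side, a deletion lowers both sides by $\theta^l$, and a refused deletion means that $X\le\theta^l<D_{>l}$. At the end, $0<X\le D_{>j-1}\le2\theta^j$. Irreducibility forces $X>\theta^{i-1}-\theta^i$, so $j-i$ is bounded by a constant that depends only on $\theta$.

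Next, $D_{>l}\le\theta^l$ for every $l\ge j$, by induction on $l$. If $v_l=1$, then $D_{>l}\le\theta^{l-1}-\theta^l\le\theta^l$. If $v_l=0$, then $D_{>l}\le\theta^{l-1}$, and irreducibility forces $D_{>l}\le\theta^l$.

Now compare the digits after any position $p\ge j$ with $g_1g_2\ldots$. At a first disagreement, $v$ cannot have a 1 where $g$ has a 0, since the definition of $g$ would then give $D_{>p}>\theta^p$. So those digits either begin with a block or form a prefix of $g$.

Every irreducible word therefore consists of a run of ones, a bounded number of arbitrary digits, a concatenation of blocks, and a prefix of $g$. Any of these parts may be empty. For each part, the sum of $\pi^\beta$ over all its choices is finite. For the third part, this uses $\sum_b\pi(b)^\beta<1$. ∎

Fix $\beta>\gamma_\theta$. By Lemma C.1, there is a length $n_0$ for which the irreducible words of that length satisfy $\sum\pi(v)^\beta<1$. Cut each plant's digits into consecutive segments of length $n_0$.

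There are finitely many reducible words of length $n_0$. So we can choose $M_1$ such that the gains in $D$ and $V$ from an exchange within a segment exceed the largest possible contributions of all digits more than $M_1$ places beyond that segment. By scaling, one $M_1$ serves for all segments.

Suppose a binary word $w$ ends $M_1$ digits after a reducible segment, and let $w'$ result from the exchange. Every plant in class $w'$ dominates every plant in class $w$, and $\pi(w')\ge2^{-n_0}\pi(w)$. Hence

$$\mathrm E[N_w]\le r\pi(w)\big(1-\pi(w')\big)^{r-1}\le2^{n_0}.$$

Read each plant's digits until the word ends in 2, is not heavy, has length $L$, or ends $M_1$ digits after a reducible segment. Each stopping class contributes at most $C_{\theta,\beta}\ln(er)$ to $\mathrm E[N]$. For a word ending in 2, this follows by applying Proposition 2 to the preceding word, since $a_{(k+1)}^2\ge(1-\theta^2)s_k^2$.

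A word at which reading continues is heavy. It consists of irreducible segments followed by at most $n_0+M_1$ binary digits. The number of these words is at most $\sum(r\pi(w))^\beta\le C_{\theta,\beta}r^\beta$, and each has three one-digit extensions. Thus $\mathrm E[N]\le C_{\theta,\beta}r^\beta\ln(er)$. Since $\beta>\gamma_\theta$ was arbitrary, the logarithm can be absorbed. ∎

## D. Proof of Theorem 4

We first record a monotonicity property. For $0<\beta\le1$, the function $\chi(v)=(1-(1-v)^\beta)/v^\beta$ is nondecreasing on $(0,1)$, because its numerator is convex and vanishes at zero. We have

$$f_1(c,\beta)=\chi\big(c(2-c)\big)\Big(\frac{2-c}{1-c}\Big)^\beta,\qquad f_2(c,\beta)=\chi\big(2c(1-c)\big). \tag{D.1}$$

So $f_1$ and $f_2$ are nondecreasing in $c\in(0,1/2]$. In particular, $\gamma^+(c)\ge\gamma^+(1/2)=\gamma$ and $\gamma^-(c)\ge\gamma^-(1/2)=1/2$.

*Part (i).* Let $\beta=\gamma^+(c)$. List the $k$ loci of largest effect in map order. Neighbors in this list have a recombination fraction $c'\in[c,1/2]$. Put $u'=c'(1-c')$.

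By symmetry between the two gametes, the digits along the list form a Markov chain with marginal probabilities $\frac14,\frac12,\frac14$. The transitions $0\to1$, $1\to0$, and $1\to1$ have probabilities $2u'$, $u'$, and $1-2u'$. The transition $0\to0$ has probability $(1-c')^2$ or $c'^2$, depending on the signs of the two effects, and so at most $(1-c')^2$.

Symmetrizing by the marginal probabilities gives

$$\sum_{w\in\{0,1\}^k}\pi(w)^\beta\le\mathbf v^{\mathsf T}T_1\cdots T_{k-1}\mathbf v,\qquad T_i=\begin{pmatrix}(1-c')^{2\beta}&(\sqrt2\,u')^\beta\\(\sqrt2\,u')^\beta&(1-2u')^\beta\end{pmatrix},$$

where $\mathbf v=(4^{-\beta/2},2^{-\beta/2})^{\mathsf T}$ and $c'$ depends on $i$.

Each $T_i$ is symmetric and nonnegative, with diagonal entries below one. Also $\det(I-T_i)\ge0$, because $f_1(c',\beta)f_2(c',\beta)\ge1$. So each $T_i$ has operator norm at most one, and the sum is at most $4^{-\beta}+2^{-\beta}\le1$.

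Every initial or transition probability in a binary word is at most $1-c$. Heavy binary words thus have length at most $c^{-1}\ln r$. For heavy words, $\Lambda_w^2\le C(r\pi(w))^\beta$. Lemma A.3 now gives $\mathrm E[N]\le Cr^\beta\ln r$.

If $\nu\ge16c^{-4}\ln(er)$, the empty word is diffuse, and (A.3) gives the second claim.

*Part (ii).* Let $\rho=1-2c$, $L=\lceil c^{-1}\ln r\rceil$, $\tau=\rho^L/3$, and $a_l=\tau^l$. Then

$$2\sum_{l>j}a_l<\rho^La_j\le a_j\qquad\text{for every }j. \tag{D.2}$$

For a binary word $w$, let $z$ be a plant in class $w$ whose first gamete is favorable at loci $1,\dots,|w|$. We claim that $z$ certifies $w$.

Suppose $y$ weakly dominates $z$ and their digits first differ at $j\le|w|$. By (D.2), $y_j>z_j$ would give $y$ the smaller mean. So $y_j=0$ and $z_j=1$.

Use the inner product $\langle v,v'\rangle=\sum_{l,m}\rho^{|l-m|}v_lv_m'$. By (1), $\sigma^2$ is a strictly increasing function of the norm of $(a_lh_l)_l$. Let $v_l=a_lw_l$ for $l<j$ and $v_l=0$ otherwise, and let $e_j$ be the $j$th unit vector.

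Since $\rho>0$, the norm for $y$ is at most $\|v\|+\sum_{l>j}a_l$. The norm for $z$ is at least $\|v+a_je_j\|-\sum_{l>j}a_l$. Moreover $\langle v,e_j\rangle\ge\rho^L\sum_lv_l\ge\rho^L\|v\|$, so

$$\|v+a_je_j\|\ge\|v\|+\rho^La_j .$$

By (D.2), $z$ has the strictly larger variance. This contradiction proves the claim.

Let $q(w)$ be the probability of such a plant $z$. It equals $1/4$ for both words of length one. The two binary extensions of a word multiply it by $(1-c)^2$ and by $u=c(1-c)$.

Extend the words of length one until $q(w)\le1/r$ first holds, which happens by length $L$. By the definition of $\gamma^-=\gamma^-(c)$, the sum of $q(w)^{\gamma^-}$ remains equal to $2\cdot4^{-\gamma^-}\ge1/2$. So there are at least $r^{\gamma^-}/2$ final words. Each has $rq(w)\ge u$, and is therefore certified with probability at least $1-e^{-u}$. Apply Lemma 1.

*Part (iii).* As $v\to0$, we have $\chi(v)=(1+o(1))\beta v^{1-\beta}$ uniformly for $\beta\in[1/2,1]$. By (D.1), the equations for $\gamma^-$ and $\gamma^+$ become

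$$\beta2^\beta(2c)^{1-\beta}=1+o(1)\qquad\text{and}\qquad\beta^22^\beta(2c)^{2(1-\beta)}=1+o(1).$$

In both cases $(1-\beta)\ln(1/c)$ is bounded, so $\beta\to1$. Taking logarithms gives the stated limits. ∎

## E. Proof of Proposition 4

For a random parent pair, write the sample mean as $M=\mu+\sigma\xi/\sqrt n$, and let $S$ be the sample variance. Under normal sampling, $\xi$ is standard normal and independent of $(\mu,\sigma,S)$.

Let $A=\{|\xi|\le\sqrt{2\Lambda}\}$. Then $rP\{A^c\}\le2re^{-\Lambda}<1$. On $A$, the variable $M$ lies in an interval of length $\ell=\Delta+2\sigma_+\sqrt{2\Lambda/n}$.

Take $G=\sigma/\sqrt{n\Lambda}\le\ell$. Condition (a) of Lemma A.1 holds with $\delta=\sigma_-/\sqrt{n\Lambda}$. Adding $G$ to $M$ shifts $\xi$ by $\Lambda^{-1/2}$. On $A$, the normal density at $\xi$ is at most $e^{\sqrt2+1/2}\le e^2$ times the density at the shifted value. So condition (b) holds with $\kappa=e^2$.

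Lemma A.1 gives $\mathrm E|\hat{\mathcal P}|\le1+4e^2\ell/\delta$. The result follows because $4e^2\le30$ and $8\sqrt2\,e^2\le84$. ∎
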